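# Self-Adaptive Stepsizes Can Only Halve the Worst-Case Cost of Mistuning in Equality Constrained Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much self-adaptive stepsize rules can gain for convex programs with linear equality constraints. The constraint matrix has norm at most one, the objective is accessed through $N$ proximal steps, and the dimension is unrestricted. A solution and its multiplier have norms at most $R$ and $D$, both unknown, and the error is the exact penalty gap. With a fixed parameter $\rho$, the averaged Peaceman–Rachford method has the tight error bound $[RD+(\rho R-D)^2/(2\rho)]/(2N)$, whose second term is the cost of mistuning. We prove that, for every deterministic or randomized method, the convex envelope of the worst-case error in $(R,D)$ is at least $RD/(2N+2)$. Hence a method that is asymptotically optimal when $D=\rho R$ must asymptotically retain half of the cost of mistuning. A new self-adaptive prediction-correction method attains this limit within a factor $1+o(1)$, uniformly in $R$ and $D$. For any other prescribed error profile that is bounded above and away from zero, the convex envelope is the only obstruction, within a factor $16+o(1)$.

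## 1. Introduction

This paper concerns the convex program

$$\min\{\theta(x)\mid Ax=b,\ x\in\mathcal X\},\tag{1}$$

where $\theta:\Re^n\to\Re$ is convex, $\mathcal X\subset\Re^n$ is closed and convex, $A\in\Re^{m\times n}$, and $b\in\Re^m$. The constraints are scaled so that $\|A\|\le1$, and the origin serves as the starting point. We work under two assumptions.

*Assumption 1.* The Lagrangian $\theta(x)-\lambda^T(Ax-b)$ has a saddle point $(x^*,\lambda^*)$ on $\mathcal X\times\Re^m$.

*Assumption 2.* The data $A,b$ are known. The pair $\theta,\mathcal X$ is accessed only through an oracle which, given $r>0$ and $a\in\Re^n$, returns

$$\tilde x=\operatorname{Argmin}\Big\{\theta(x)+\frac r2\|x-a\|^2\ \Big|\ x\in\mathcal X\Big\}\tag{2}$$

and the value $\theta(\tilde x)$.

Primal-dual methods derived from the proximal point algorithm (PPA) have two stepsize parameters, $r$ and $s$. Their product is governed by $\|A\|$ and can be found during the run [1–3]. Their best ratio depends on $\|\lambda^*\|/\|x^*\|$, which is unknown. The self-adaptive relaxed-PPA method of Fu [1] adjusts this ratio by balancing residuals, with the aim of making the initial stepsizes irrelevant. Its experiments support that aim. Related rules appear in [4–6]. We ask how far the aim can be met in the worst case, by these rules or by any others.

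Let $\|x^*\|\le R$ and $\|\lambda^*\|\le D$. Ergodic bounds for fixed stepsizes are classical [7, 8]. For the averaged Peaceman–Rachford method with $r=\rho$, the bound on the error defined in Section 2 is

$$\frac1{2N}\Big[RD+\frac{(\rho R-D)^2}{2\rho}\Big].\tag{3}$$

The lower bounds of Ouyang and Xu [9] for first-order methods, and those of Woodworth and Srebro [10] for proximal oracles, treat classes whose parameters are known. They do not address the second term of (3).

The closest earlier work is that of Carmon and Hinder [11]. They defined the price of adaptivity in stochastic convex optimization and showed that it is polynomial when both a distance and a gradient bound are uncertain. Their hard instances rely on noise, and they point out the lack of general lower bounds without it. On the algorithmic side, a bisection over stepsizes loses a doubly logarithmic factor [12].

Our results concern exact oracles and are worst-case statements over all dimensions.

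First, the convex envelope of the worst-case error of any method, as a function of $(R,D)$, is at least $RD/(2N+2)$ (Theorem 6). Consequently, a method that asymptotically matches (3) on the line $D=\rho R$ has, at every $(R,D)$, worst-case error at least $1-o(1)$ times

$$\frac1{2N}\Big[RD+\frac{(\rho R-D)^2}{4\rho}\Big]=\frac{(\rho R+D)^2}{8\rho N}.\tag{4}$$

Second, a deterministic method attains (4) within a factor $1+o(1)$ for all $(R,D)$ simultaneously (Theorem 13). Thus exactly half of the cost of mistuning can be removed in the limit. Restarting with several stepsizes would lose this constant. Our method instead lets many correctors, each with its own metric, share one predictor.

Third, any error profile that passes the convex envelope test, and is bounded above and away from zero, can be attained within a factor $16+o(1)$ (Theorem 14).

Section 2 fixes the model, and Section 3 recalls two existing methods. The lower bound is proved in Section 4. The new method is described in Section 5 and analyzed in Section 6. Section 7 applies the results to several kinds of prior knowledge, and Section 8 concludes.

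## 2. Preliminaries

For $R,D>0$, let $\mathcal C(R,D)$ be the class of problems (1), of any dimensions, that have a saddle point with $\|x^*\|\le R$ and $\|\lambda^*\|\le D$. For such a problem put

$$\operatorname{err}_D(x)=\theta(x)-\theta(x^*)+D\|Ax-b\|,\qquad x\in\mathcal X,\tag{5}$$

and $\operatorname{err}_D(x)=+\infty$ for $x\notin\mathcal X$. On $\mathcal X$ we have $\theta(x)-\theta(x^*)\ge-D\|Ax-b\|$. Hence $\operatorname{err}_D\ge0$, and $\operatorname{err}_{2D}(x)$ bounds both $|\theta(x)-\theta(x^*)|$ and $D\|Ax-b\|$.

An *$N$-step method* receives $A$ and $b$, makes at most $N$ calls to (2), and outputs a point $\hat x$. Its queries and output may be arbitrary measurable functions of $A$, $b$, the earlier answers, and a random seed. Its *worst-case error* is

$$E(R,D)=\sup_{\mathcal C(R,D)}\mathbb E\operatorname{err}_D(\hat x).\tag{6}$$

We next describe the information supplied by one call. Let $x_0$ be the least-norm solution of $Ax=b$, and let $\Pi$ be the orthogonal projector onto $V=\ker A$. We use pairs $u=(y,\mu)\in V\times V^\perp$ and write

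$$U(R,D)=\{u\mid \|y\|\le R,\ \|\mu\|\le D\}.$$

The *predictor* at $\bar u=(\bar y,\bar\mu)$ with parameter $r$ is the point $\tilde x$ in (2) for $a=x_0+\bar y+\bar\mu/r$. Put $g=r(a-\tilde x)$ and

$$w=(w_y,w_\mu)=\big(\Pi g,\ (I-\Pi)(\tilde x-x_0)\big).$$

The associated *cut* is the affine function

$$h(u)=w^T(\bar u-u)-\frac1r\|w_y\|^2-r\|w_\mu\|^2.\tag{7}$$

Since $\tilde x-x_0=\bar y-w_y/r+w_\mu$ and $g=w_y+\bar\mu-rw_\mu$, we have

$$h(u)=g^T(\tilde x-x_0-y)-\mu^T(\tilde x-x_0).$$

The optimality condition of (2) gives $\theta(\tilde x)-\theta(x^*)\le g^T(\tilde x-x^*)$. With $y^*=x^*-x_0=\Pi x^*$, it follows that

$$\theta(\tilde x)-\theta(x^*)-\mu^T(\tilde x-x_0)\le h(y^*,\mu),\qquad\forall\mu\in V^\perp.$$

Now let $\hat x=\sum_k\omega_k\tilde x^k$ be a convex combination of predictors with cuts $h_k$. Average the last inequality, maximize over $\|\mu\|\le D$, and use $\|A\hat x-b\|\le\|(I-\Pi)(\hat x-x_0)\|$. For a problem in $\mathcal C(R,D)$, this yields

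$$\operatorname{err}_D(\hat x)\le\max_{u\in U(R,D)}\sum_k\omega_kh_k(u).\tag{8}$$

The following lemma produces one output that serves many pairs $(R,D)$.

**Lemma 3.** *Let $h_k$ be finitely many cuts, and let $\Gamma\subset(0,\infty)^2\times\Re$ be nonempty and convex. Suppose that $\min_kh_k(u)\le\varphi$ whenever $(R,D,\varphi)\in\Gamma$ and $u\in U(R,D)$. Then there are convex weights $\omega_k$, depending only on the cuts and $\Gamma$, such that $\operatorname{err}_D(\hat x)\le\varphi$ whenever $(R,D,\varphi)\in\Gamma$ and the problem belongs to $\mathcal C(R,D)$.*

*Proof.* The function $\sum_k\omega_kh_k(u)-\varphi$ is affine in $\omega$ and affine in $(u,R,D,\varphi)$. The first argument ranges over a simplex and the second over a convex set. By Sion's minimax theorem [13], the minimum over $\omega$ and the supremum over the second argument can be interchanged. The common value is nonpositive by hypothesis. Take a minimizing $\omega$ and apply (8). □

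## 3. Two Existing Methods

*3.1. The Self-Adaptive Relaxed-PPA Method.* The method of [1] obtains $\tilde x^k$ from (2) with $a=x^k+A^T\lambda^k/r$ and sets $\tilde\lambda^k=\lambda^k-(A\tilde x^k-b)/s$. This predictor determines a half-space that contains all saddle points. The corrector is a relaxed projection onto that half-space in the norm of a positive definite matrix $G$. The parameters $r,s$ are revised through an acceptance test and through residual balancing.

Each trial predictor costs one oracle call, and the other operations involve only $A$ and $b$. Our lower bound therefore covers this method for every $G$, both update orders, and every adaptation rule. Our upper bounds build on the observation in [1] that the metric $G$ of the corrector need not be tied to the stepsizes of the predictor.

*3.2. A Fixed-Stepsize Benchmark.* Fix $\rho>0$ and let $u^1=0$. For $k=1,\dots,N$, compute the predictor at $u^k$ with $r=\rho$ and set

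$$u^{k+1}=u^k-2\,(w_y^k/\rho,\ \rho w_\mu^k).$$

Output $\hat x=\frac1N\sum_k\tilde x^k$. This is the averaged Peaceman–Rachford method. Its analysis is standard (compare [8]), and we include it to fix the constant.

**Lemma 4.** *For this method, $E(R,D)$ is at most the quantity (3), with equality when $N$ is odd.*

*Proof.* With $\|u\|_H^2=\rho\|y\|^2+\|\mu\|^2/\rho$, formula (7) gives

$$4h_k(u)=\|u^k-u\|_H^2-\|u^{k+1}-u\|_H^2.$$

By (8), $E(R,D)\le(\rho R^2+D^2/\rho)/(4N)$, which equals (3).

For equality, take $\mathcal X=\Re^2$, the constraint $x_2=0$, and

$$\theta(x)=\frac{\rho R}{2N}|x_1-R|+\frac D2x_2.$$

The saddle point is $x^*=(R,0)$, $\lambda^*=D/2$. The predictors are $\tilde x^k=\big((2k-1)R/(2N),\,(-1)^kD/(2\rho)\big)$. For odd $N$ their average is $(R/2,-D/(2\rho N))$, whose error is $(\rho R^2+D^2/\rho)/(4N)$. □

## 4. A Lower Bound for All Self-Adaptive Strategies

We construct two problems that a method cannot tell apart. One has a nearby solution and a large multiplier. The other has a distant solution and a zero multiplier. The device of a randomized chain that a proximal oracle reveals one link at a time is due to Woodworth and Srebro [10].

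**Lemma 5.** *Let $0<R_1\le R_2$ and $D_1\ge D_2>0$, and let $\pi_1,\pi_2>0$ have sum one. Put $\bar R=\pi_1R_1+\pi_2R_2$ and $\bar D=\pi_1D_1+\pi_2D_2$. Then every $N$-step method satisfies*

$$\pi_1E(R_1,D_1)+\pi_2E(R_2,D_2)\ge\frac{\bar R\bar D}{2N+2}.$$

*Proof.* Put $J=N+1$, $\sigma_i=R_i/\sqrt{2J}$, and $\beta=\bar D/\sqrt{2J}$. Fix $0<\delta\le\sigma_1/(2J)$ and a large integer $d$.

*The two problems.* Let $x=(P_1,Q_1,\dots,P_J,Q_J)$, with blocks in $\Re^d$. Set $Ax=((P_j-Q_j)/\sqrt2)_{j\le J}$ and $b=0$, so that $AA^T=I$. Draw $e_1,\dots,e_J$ independently and uniformly from the standard basis of $\Re^d$. Write $p_j=e_j^TP_j$ and $q_j=e_j^TQ_j$. Both problems have $\theta(x)=-\beta p_1$, and their sets are

$$\begin{aligned}\mathcal X_2&=\{x\mid \|P_j\|,\|Q_j\|\le\sigma_2\ (j\le J),\ \ q_j\le p_{j+1}+2\delta\ (j<J)\},\\ \mathcal X_1&=\{x\in\mathcal X_2\mid q_J\le\sigma_1-2(J-1)\delta\}.\end{aligned}$$

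The point $P_j=Q_j=\sigma_2e_j$ is feasible for Problem 2, has norm $R_2$, and minimizes $\theta$ over all of $\mathcal X_2$. Thus Problem 2 has a zero multiplier and optimal value $-\beta\sigma_2$, and it belongs to $\mathcal C(R_2,D_2)$.

Let $\lambda^*=-\sqrt2\beta(e_1,\dots,e_J)$, whose norm is $\bar D\le D_1$. For $x\in\mathcal X_2$,

$$\theta(x)-(\lambda^*)^TAx=-\beta\Big[\sum_{j<J}(q_j-p_{j+1})+q_J\Big]\ge-\beta\,[2(J-1)\delta+q_J].\tag{9}$$

On $\mathcal X_1$ the left side is therefore at least $-\beta\sigma_1$. Equality holds at the feasible point $P_j=Q_j=(\sigma_1-2(j-1)\delta)e_j$, whose norm is at most $R_1$. Thus Problem 1 has optimal value $-\beta\sigma_1$ and belongs to $\mathcal C(R_1,D_1)$.

*The two runs coincide.* Let $[v]$ denote the projection of $v\in\Re^d$ onto the ball of radius $\sigma_2$ about the origin. Call a vector $(P_1,\dots,Q_J)$ *$k$-blind* if

$$|e_j^T[P_j]|\le\delta\quad\text{and}\quad|e_j^T[Q_j]|\le\delta\qquad\text{for all }j\ge k.$$

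Subproblem (2) separates into groups of variables. Group $0$ is $P_1$, group $j$ is $(Q_j,P_{j+1})$ for $1\le j<J$, and group $J$ is $Q_J$. The two problems differ only in group $J$. If a query $a$ is $k$-blind, then applying $[\cdot]$ to its blocks satisfies all constraints of the groups $j\ge k$. This is then the exact answer in those groups, for both problems.

Run the method against a surrogate oracle that answers call $k$ exactly in groups $0,\dots,k-1$ and applies $[\cdot]$ in the remaining groups. This answer, including its $\theta$-value, depends only on the query and on $e_1,\dots,e_k$. Regard the output as query number $J$. By induction, query $k$ of the surrogate run depends only on the seed and on $e_1,\dots,e_{k-1}$.

If $v$ is independent of $e_j$, Markov's inequality gives $\Pr(|e_j^T[v]|>\delta)\le\sigma_2^2/(d\delta^2)$. Hence, with probability at least $1-2J^2\sigma_2^2/(d\delta^2)$, query $k$ is $k$-blind for every $k\le J$. On this event the true runs on both problems coincide with the surrogate run, and they return the same $J$-blind point $\hat x$.

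*The error.* Work on this event. If $\hat x\notin\mathcal X_1$, its error for Problem 1 is infinite. Otherwise $q_J\le\delta$ at $\hat x$. By (9), the $\pi$-weighted sum of the two errors is then

$$\theta(\hat x)+\bar D\|A\hat x\|+\beta(\pi_1\sigma_1+\pi_2\sigma_2)\ge\frac{\bar R\bar D}{2J}-2J\beta\delta.$$

Errors are nonnegative outside the event. Averaging over the seed and the $e_j$, we obtain

$$\pi_1E(R_1,D_1)+\pi_2E(R_2,D_2)\ge\Big(1-\frac{2J^2\sigma_2^2}{d\delta^2}\Big)\Big(\frac{\bar R\bar D}{2J}-2J\beta\delta\Big).$$

Let $d\to\infty$ and then $\delta\to0$. □

**Theorem 6.** *For every $N$-step method, every finite family of pairs $(R_i,D_i)\in(0,\infty)^2$, and every probability vector $\pi$, one has*

$$\sum_i\pi_iE(R_i,D_i)\ge\frac{\big(\sum_i\pi_iR_i\big)\big(\sum_i\pi_iD_i\big)}{2N+2}.\tag{10}$$

*That is, the convex envelope of $E$ is at least $RD/(2N+2)$.*

*Proof.* We may assume that the values $E(R_i,D_i)$ are finite. Lemma 5 with two equal pairs gives (10) for one pair.

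For two pairs, label them so that $R_1\le R_2$. If $D_1\ge D_2$, use Lemma 5. Otherwise $\pi_1R_1D_1+\pi_2R_2D_2\ge\bar R\bar D$, and the one-pair bound suffices.

In general, fix $\bar R=\sum_i\pi_iR_i$. On the polytope of probability vectors with this mean, (10) is a linear inequality. Each vertex of the polytope has at most two nonzero entries. The inequality holds at the vertices, and hence throughout. □

**Corollary 7.** *Let $\rho>0$ and $0<\kappa<1$. Suppose that an $N$-step method satisfies $E(R,D)\le(1+\kappa)RD/(2N+2)$ whenever $D=\rho R$. Then, for all $R,D>0$,*

$$E(R,D)\ge\frac{1-\sqrt\kappa}{1+\sqrt\kappa}\cdot\frac{(\rho R+D)^2}{8\rho(N+1)}.$$

*Proof.* Apply (10) with weight $\pi$ on $(R,D)$ and weight $1-\pi$ on $(z,\rho z)$. Dropping the term $\pi^2RD$ gives

$$\pi(2N+2)E(R,D)\ge(1-\pi)\big[\pi z(\rho R+D)-(\kappa+\pi)\rho z^2\big].$$

Choose $z=\pi(\rho R+D)/(2\rho(\kappa+\pi))$ and $\pi=\sqrt\kappa$. □

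*Remark 8.* The function $(\rho R+D)^2/(4\rho)$ is the Fitzpatrick function [14] of the line $D=\rho R$. Such functions are known to be the minimal convex functions above the duality product [15]. In view of Theorem 6, this explains the form of (4).

## 5. A Self-Adaptive Method with a Pool of Correctors

A *pool* is a list of positive triples $(\xi_i,\zeta_i,\varepsilon_i)$, $i=1,\dots,M$. Member $i$ has a margin $\varepsilon_i$ and a metric $G_i$ given by

$$\|u\|_{G_i}^2=\frac{\|y\|^2}{\xi_i}+\frac{\|\mu\|^2}{\zeta_i},\qquad\|w\|_{G_i^{-1}}^2=\xi_i\|w_y\|^2+\zeta_i\|w_\mu\|^2.$$

Its task is to certify that $\min_kh_k(u)<\varepsilon_i$ throughout the ellipsoid $\|u\|_{G_i}\le1$.

We call the pool *$T$-compatible* if, for every probability vector $\pi$, there are numbers $t_i>0$ with

$$2\sum_i\pi_it_i\varepsilon_i\ge\frac1T,\qquad\Big(\sum_i\pi_it_i^2\xi_i\Big)\Big(\sum_i\pi_it_i^2\zeta_i\Big)\le4\Big(\sum_i\pi_it_i\Big)^2.\tag{11}$$

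The pools used below come with explicit formulas for the $t_i$.

> **Algorithm 1: Prediction-correction with a pool of correctors.**
>
> *Step 1. Initialization.* Take a $T$-compatible pool and $\delta\in(0,1]$. Set $\eta=(1+\ln M)/\delta$, and set $u_i=0$ and $c_i=0$ for all $i$.
>
> *Step 2. Adaptation.* Let $\mathcal I=\{i\mid c_i\le1\}$, and stop if $\mathcal I$ is empty. Let the probability vector $\pi$ be proportional to $e^{-\eta c_i}$ on $\mathcal I$ and zero elsewhere. With $t_i$ as in (11), set
> $$\bar u=\frac{\sum_i\pi_it_iu_i}{\sum_i\pi_it_i},\qquad r=\Big(\frac{\sum_i\pi_it_i^2\zeta_i}{\sum_i\pi_it_i^2\xi_i}\Big)^{1/2}.$$
>
> *Step 3. Predictor.* Compute and store the predictor at $\bar u$ with parameter $r$, together with its cut $h$. Stop if $w=0$.
>
> *Step 4. Correctors.* For each $i\in\mathcal I$, let
> $$\alpha_i=\frac{\max\{\varepsilon_i-h(u_i),0\}}{\|w\|_{G_i^{-1}}^2},\qquad\Delta_i=\alpha_i^2\|w\|_{G_i^{-1}}^2,$$
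> and update $u_i:=u_i-\alpha_iG_i^{-1}w$ and $c_i:=c_i+\Delta_i$. Return to Step 2.

*Remark 9.* Step 4 has the form of the corrector in [1], with a margin as in Polyak's stepsize [16]. The number $c_i$ records the progress of member $i$, and Step 2 favors members that lag behind. The weights are those of the Hedge algorithm [17]. Sharing one oracle call among many stepsizes through a tilted average is an idea used in MetaGrad [18]. Condition (11) is what allows members with different primal-dual ratios to share a call.

*Remark 10.* The projector $\Pi$ need not involve a matrix inverse. Following [19], put $C=(I-AA^T)^{1/2}$, and replace $A$ by $B=(A,C)$ and $\mathcal X$ by $\mathcal X\times\{0\}$. This preserves the class and the error, and it gives $\Pi=I-B^TB$ and $x_0=B^Tb$. Every auxiliary block that arises has the form $Cv$ and can be stored as $v$. Only $C^2=I-AA^T$ is then needed, so an iteration uses a bounded number of products with $A$ and $A^T$.

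## 6. Convergence Analysis

*6.1. Termination.* We first show that each predictor advances the pool on average.

**Lemma 11.** *In every execution of Step 4, $\sum_{i\in\mathcal I}\pi_i\Delta_i\ge1/T$.*

*Proof.* Since $\alpha_i^2\ge2t_i\alpha_i-t_i^2$, we have

$$\Delta_i\ge2t_i\big(\varepsilon_i-h(u_i)\big)-t_i^2\big(\xi_i\|w_y\|^2+\zeta_i\|w_\mu\|^2\big).\tag{12}$$

Put $\tau=\sum_i\pi_it_i$. As $h$ is affine, (7) gives

$$-\sum_i\pi_it_ih(u_i)=-\tau h(\bar u)=\tau\Big(\frac1r\|w_y\|^2+r\|w_\mu\|^2\Big).$$

By the choice of $r$ and the second part of (11),

$$\sum_i\pi_it_i^2\xi_i\le\frac{2\tau}r,\qquad\sum_i\pi_it_i^2\zeta_i\le2\tau r.$$

Averaging (12) thus gives $\sum_i\pi_i\Delta_i\ge2\sum_i\pi_it_i\varepsilon_i\ge1/T$. □

**Lemma 12.** *Algorithm 1 stops after at most*

$$(1+3\delta)T+\frac{3M(1+\ln M)}{\delta^2}\tag{13}$$

*oracle calls. At termination, $\min_kh_k(u)<\varepsilon_i$ for every $i$ and every $u$ with $\|u\|_{G_i}\le1$.*

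*Proof.* Call an iteration *large* if $\eta\Delta_i>\delta$ for some $i\in\mathcal I$. A member leaves $\mathcal I$ once $c_i>1$, so there are at most $M(\eta/\delta+1)$ large iterations.

The quantity $W=\sum_{i\in\mathcal I}e^{-\eta c_i}$ starts at $M$ and never increases. It is at least $e^{-\eta}$ while $\mathcal I$ is nonempty. For $0\le v\le\delta$ we have $e^{-v}\le1-(1-\delta/2)v$. By Lemma 11, a completed iteration that is not large therefore multiplies $W$ by at most $\exp(-(1-\delta/2)\eta/T)$. Excluding the last iteration, the number of such iterations is at most

$$\frac{T(\eta+\ln M)}{(1-\delta/2)\eta}\le\frac{1+\delta}{1-\delta/2}\,T\le(1+3\delta)T.$$

Since $M(\eta/\delta+1)+1\le3M\eta/\delta$, the bound (13) follows.

If the algorithm stops with $w=0$, its last cut is identically zero, and the second assertion holds. Otherwise $c_i>1$ for all $i$. Suppose that $h_k(u)\ge\varepsilon_i$ for all $k$. Step 4 projects $u_i$, in the $G_i$-norm, onto the half-space $\{h\ge\varepsilon_i\}$, which contains $u$. The squared length of this step is $\Delta_i$, so $\|u_i-u\|_{G_i}^2$ decreases by at least $\Delta_i$. Summing gives $\|u\|_{G_i}^2\ge c_i>1$. □

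*6.2. The Sharp Bound.* The pool is suggested by the identity

$$(\|y\|+\|\mu\|)^2=\inf_{0<p<1}\Big(\frac{\|y\|^2}p+\frac{\|\mu\|^2}{1-p}\Big).$$

The inverse metrics $(p,1-p)$ lie on a line segment, so averaging them costs nothing in (11).

**Theorem 13.** *There are absolute constants $C_0,N_0$ with the following property. For every $\rho>0$ and $N\ge N_0$, some deterministic $N$-step method satisfies*

$$E(R,D)\le\Big(1+C_0\Big(\frac{\ln^2N}N\Big)^{1/5}\Big)\frac{(\rho R+D)^2}{8\rho N}\qquad\text{for all }R,D>0.$$

*Proof.* Replacing $\theta$ by $\theta/\rho$ divides both $D$ and the error by $\rho$, so we may assume $\rho=1$. Let $\nu$ be a positive integer, $\delta=1/\nu$, and $1\le T\le N$. Write $|u|=\|y\|+\|\mu\|$. We arrange that

$$\min_kh_k(u)\le\frac{(1+\delta)^2|u|^2}{8T}\qquad\text{for all }u.\tag{14}$$

*A preliminary call.* Compute the predictor at $\bar u=0$ with $r=1$, and put $\sigma=\|w\|$. Its cut satisfies $h_0(u)\le\sigma(|u|-\sigma)$. This proves (14) when $|u|\le\sigma$ or $|u|\ge8T\sigma$. If $\sigma=0$, no further call is needed, so assume $\sigma>0$.

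*The pool.* Take one member for each pair

$$p=\frac j{\nu+1}\quad(1\le j\le\nu),\qquad\ell=\sigma^2(1+\delta)^l\quad\Big(1\le l\le1+\Big\lceil\frac{\ln(64T^2)}{\ln(1+\delta)}\Big\rceil\Big),$$

with

$$\xi=p\ell,\qquad\zeta=(1-p)\ell,\qquad\varepsilon=\frac\ell{8T},\qquad t=\frac4\ell.$$

Every member satisfies $2t\varepsilon=1/T$ and $t^2(\xi+\zeta)=4t$. The arithmetic-geometric mean inequality then gives (11) for every $\pi$. Run Algorithm 1 with this pool.

*Covering.* Let $\sigma<|u|<8T\sigma$. Choose $j$ with $(j-1)/\nu\le\|y\|/|u|\le j/\nu$. Then $\|y\|\le(1+\delta)p|u|$ and $\|\mu\|\le(1+\delta)(1-p)|u|$, so

$$\frac{\|y\|^2}p+\frac{\|\mu\|^2}{1-p}\le(1+\delta)|u|^2.$$

Some level satisfies $(1+\delta)|u|^2\le\ell\le(1+\delta)^2|u|^2$. The ellipsoid of the member $(p,\ell)$ contains $u$, and Lemma 12 yields (14).

*Output and cost.* Apply Lemma 3 to the convex set

$$\Gamma=\{(R,D,\varphi)\mid R,D>0,\ \varphi\ge(1+\delta)^2(R+D)^2/(8T)\}.$$

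It gives a single output with $E(R,D)\le(1+\delta)^2(R+D)^2/(8T)$ for all $R,D$.

Finally take $\nu=\lceil(N/\ln^2N)^{1/5}\rceil$. Then $M=O(\nu^2\ln N)$, and the second term of (13) is $O(\nu^4\ln^2N)=O(\delta N)$. For a suitable absolute constant $C_1$ and large $N$, the choice $T=(1-C_1\delta)N$ keeps the total number of calls within $N$. This proves the theorem. □

*6.3. General Error Profiles.* Let $S\subset(0,\infty)^2$ be nonempty, and let $f:S\to(0,\infty)$ describe the desired dependence of the error on $(R,D)$. Define

$$\chi(f)=\sup\frac{\big(\sum_i\pi_iR_i\big)\big(\sum_i\pi_iD_i\big)}{\sum_i\pi_if(R_i,D_i)},$$

where the supremum is over finite families in $S$ and probability vectors $\pi$. Let $v_N(f)$ be the infimum of $\sup_SE/f$ over all $N$-step methods.

**Theorem 14.** *Suppose that $0<\inf f\le\sup f<\infty$. Then*

$$\frac{\chi(f)}{2N+2}\le v_N(f)\le(8+o(1))\frac{\chi(f)}N\qquad(N\to\infty).$$

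*The upper bound is attained by deterministic methods, and its $o(1)$ term depends only on $N$ and $\sup f/\inf f$.*

*Proof.* The lower bound is Theorem 6. For the upper bound, assume that $\chi=\chi(f)$ is finite. Let $\Gamma_0$ be the convex hull of the graph of $f$, so that $RD\le\chi\varphi$ for all $(R,D,\varphi)\in\Gamma_0$.

Put $\delta=N^{-1/4}$ and $\ell_i=(1+\delta)^i\inf f$ for $1\le i\le M$, where $M$ is the first positive index with $\ell_M\ge\sup f$. Let $\hat R_i$ and $\hat D_i$ be the suprema of $R$ and of $D$ over $\Gamma_0\cap\{\varphi\le\ell_i\}$. Both sequences are positive and nondecreasing. If $(R,D,\varphi)$ and $(R',D',\varphi')$ lie in this set, their midpoint shows that $RD'/4\le\chi\ell_i$. Hence

$$\hat R_i\hat D_i\le4\chi\ell_i.\tag{15}$$

Take the pool $\xi_i=2\hat R_i^2$, $\zeta_i=2\hat D_i^2$, $\varepsilon_i=2\hat R_i\hat D_i/T$. Given $\pi$, choose an index $j$ such that both $\{i\le j\}$ and $\{i\ge j\}$ have weight at least $1/2$, and put

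$$t_i=\frac1{2\max\{\hat R_i\hat D_j,\ \hat R_j\hat D_i\}}.$$

For $i\ge j$ we have $2t_i\varepsilon_i\ge2/T$, which gives the first part of (11). For all $i$ we have $t_i^2\xi_i\le1/(2\hat D_j^2)$ and $t_i^2\zeta_i\le1/(2\hat R_j^2)$. The indices $i\le j$ give $\sum_i\pi_it_i\ge1/(4\hat R_j\hat D_j)$. Together these bounds give the second part of (11).

Run Algorithm 1. Given $(R,D,\varphi)\in\Gamma_0$, choose $i$ with $\varphi\le\ell_i\le(1+\delta)\varphi$. The ellipsoid of member $i$ contains $U(R,D)$. By Lemma 12 and (15),

$$\min_kh_k(u)\le\frac{8(1+\delta)\chi}T\,\varphi,\qquad\forall u\in U(R,D).$$

Apply Lemma 3 to $\Gamma_0$ with its last coordinate multiplied by $8(1+\delta)\chi/T$. This gives $E\le8(1+\delta)\chi f/T$ on $S$. For fixed $\sup f/\inf f$, the second term of (13) is $O(N^{3/4}\ln N)$, so we may take $T=(1-o(1))N$. □

## 7. Applications

*7.1. A Ratio Known up to a Factor.* Suppose that the guess $\rho$ is within a factor $K\ge1$ of $D/R$. We compare the error with the tuned value $RD/(2N)$.

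**Corollary 15.** *With the infimum taken over all $N$-step methods,*

$$\lim_{N\to\infty}\ \inf\ \sup_{1/K\le D/(\rho R)\le K}\ \frac{E(R,D)}{RD/(2N)}=1+\frac{(K-1)^2}{4K}.$$

*For the fixed-stepsize method of Section 3.2 and odd $N$, the supremum equals $1+(K-1)^2/(2K)$.*

*Proof.* For the lower bound, apply (10) with equal weights to $(1,\rho K)$ and $(K,\rho)$. Both pairs have $RD=\rho K$, while $\bar R\bar D=\rho(K+1)^2/4$. For the upper bound and the last assertion, use Theorem 13 and Lemma 4. The maximum of $(\rho R-D)^2/(\rho RD)$ over the given range is $(K-1)^2/K$. □

For example, with $K=100$, fixed stepsizes lose a factor of about $50$. Asymptotically, the best self-adaptive strategy still loses a factor of about $25.5$.

*7.2. An Arbitrary Set of Possible Radii.* If only $(R,D)\in S$ is known, the difficulty is determined by the convex hull of $S$.

**Corollary 16.** *For a nonempty bounded set $S\subset(0,\infty)^2$, put $\chi=\sup\{RD\mid(R,D)\in\operatorname{conv}S\}$. The infimum of $\sup_SE$ over all $N$-step methods is $(1+o(1))\chi/(2N)$.*

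*Proof.* Theorem 6 gives the lower bound. For the upper bound, separate $\operatorname{conv}S$ from the open convex set $\{R>0,\ RD>\chi\}$. This gives $a_1,a_2\ge0$, not both zero, with $a_1R+a_2D\le2\sqrt{a_1a_2\chi}$ on $S$. The left side is positive on $S$, so $a_1,a_2>0$. With $\rho=a_1/a_2$, we have $(\rho R+D)^2\le4\rho\chi$ on $S$. Now apply Theorem 13. □

*7.3. Radii That Increase Together.* An unknown ratio is not always costly. Let $S$ be totally ordered coordinatewise, and suppose that $f=RD$ is bounded above and away from zero on $S$. Chebyshev's sum inequality gives $\chi(f)=1$. By Theorem 14, a method that knows $S$ attains $E\le(8+o(1))RD/N$ on $S$, however widely $D/R$ varies there.

## 8. Conclusions

In the proximal oracle model, no self-adaptive rule makes the dimension-free worst-case error independent of the initial guess of the stepsize ratio while keeping the tuned rate. The obstruction is the convex envelope inequality (10). Asymptotically, it permits the cost of mistuning in (3) to be halved, and a pool of correctors with a common predictor achieves this.

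These results do not conflict with the gains observed in [1] on structured problems. Algorithm 1 is designed to establish attainability: it stores many correctors, needs $N$ in advance, and returns a weighted average. Two questions remain open here. One is the exact constant in Theorem 14 for a general profile. The other is whether (4) can be attained with a bounded number of correctors.

## References

[1] X. Fu, "A general self-adaptive relaxed-PPA method for convex programming with linear constraints," *Abstract and Applied Analysis*, vol. 2013, Article ID 492305, 2013.

[2] Y. Malitsky and T. Pock, "A first-order primal-dual algorithm with linesearch," *SIAM Journal on Optimization*, vol. 28, pp. 411–432, 2018.

[3] G. Lan and T. Li, "Auto-conditioned primal-dual hybrid gradient method and alternating direction method of multipliers," arXiv:2410.01979, 2024.

[4] B. S. He, H. Yang, and S. L. Wang, "Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities," *Journal of Optimization Theory and Applications*, vol. 106, pp. 337–356, 2000.

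[5] T. Goldstein, M. Li, X. Yuan, E. Esser, and R. Baraniuk, "Adaptive primal-dual hybrid gradient methods for saddle-point problems," arXiv:1305.0546, 2013.

[6] O. Fercoq, "Monitoring the convergence speed of PDHG to find better primal and dual step sizes," arXiv:2403.19202, 2024.

[7] A. Chambolle and T. Pock, "On the ergodic convergence rates of a first-order primal-dual algorithm," *Mathematical Programming*, vol. 159, pp. 253–287, 2016.

[8] D. Davis and W. Yin, "Convergence rate analysis of several splitting schemes," in *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[9] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems," *Mathematical Programming*, vol. 185, pp. 1–35, 2021.

[10] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

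[11] Y. Carmon and O. Hinder, "The price of adaptivity in stochastic convex optimization," in *Conference on Learning Theory*, 2024, arXiv:2402.10898.

[12] Y. Carmon and O. Hinder, "Making SGD parameter-free," in *Conference on Learning Theory*, 2022.

[13] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, pp. 171–176, 1958.

[14] S. Fitzpatrick, "Representing monotone operators by convex functions," *Proceedings of the Centre for Mathematical Analysis, Australian National University*, vol. 20, pp. 59–65, 1988.

[15] J.-E. Martínez-Legaz and B. F. Svaiter, "Minimal convex functions bounded below by the duality product," *Proceedings of the American Mathematical Society*, vol. 136, pp. 873–878, 2008.

[16] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

[17] Y. Freund and R. E. Schapire, "A decision-theoretic generalization of on-line learning and an application to boosting," *Journal of Computer and System Sciences*, vol. 55, pp. 119–139, 1997.

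[18] T. van Erven and W. M. Koolen, "MetaGrad: multiple learning rates in online learning," in *Advances in Neural Information Processing Systems*, vol. 29, 2016.

[19] D. O'Connor and L. Vandenberghe, "On the equivalence of the primal-dual hybrid gradient method and Douglas–Rachford splitting," *Mathematical Programming*, vol. 179, pp. 85–108, 2020.
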